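# A Short Proof of Zhang's Univariate Reformulation of the Convex Celis-Dennis-Tapia Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang showed that the Celis-Dennis-Tapia problem with a positive definite Hessian and a strictly feasible point reduces to one equation $\phi(\mu)=0$, where $\phi$ is continuous, piecewise differentiable and non-increasing. We give a short, self-contained proof of this result and of the accompanying derivative formulas. Monotonicity, continuity and the derivatives all come from applying the product rule for finite differences to the optimality conditions. Neither the implicit function theorem nor an existence theorem for multipliers is needed. One clause of the original statement, that the zeros of an auxiliary function are isolated, fails in a degenerate case in which the path of solutions is constant. We identify that case exactly and prove the clause in all others. The proof also covers Zhang's extension to a class of non-convex quadratics.

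**Keywords:** Trust-region subproblem, CDT problem, univariate nonlinear equation, complementarity, finite differences.

**Abbreviated Title:** A short proof of the CDT reformulation.

## 1 Introduction

The subject of this paper is the problem

$$\text{minimize}\quad q(d)\equiv g^Td+\tfrac12 d^TBd,\quad d\in\mathbf R^n, \tag{1.1}$$

$$\text{subject to}\quad \|d\|\le\delta\quad\text{and}\quad\|A^Td+h\|\le\theta. \tag{1.2}$$

Here $B$ is a symmetric $n\times n$ matrix, $A$ is $n\times m$, $g\in\mathbf R^n$, $h\in\mathbf R^m$, $\delta>0$, and the norm is Euclidean. Solutions are understood to be global. We require strict feasibility in the form

$$\theta>\min\{\|A^Td+h\|:\|d\|\le\delta\}. \tag{1.3}$$

Celis, Dennis and Tapia [2] introduced (1.1)-(1.2), now called the CDT problem, to define a trust-region step for equality constrained optimization. When the ball is the only constraint, the solutions were characterized by Gay [7] and Sorensen [10]. With both constraints and an indefinite $B$, Yuan [13] showed that the Hessian of the Lagrangian may be indefinite at a solution. For the general problem we refer to Chen and Yuan [3], Li and Yuan [8] and Bienstock [1].

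For positive definite $B$, Yuan [14] maximized the dual function over the two multipliers. Zhang [15] eliminated the multiplier $\lambda$ of the ball and obtained a single equation in the other multiplier $\mu$. His main result consists of Theorems 2.1 and 2.2 of [15]. (All our references to [15] are to the revised technical report.) His proof starts from the theorem of Gay and Sorensen and from Yuan's sufficient condition. It then treats three regimes separately: $\lambda$ vanishes locally, $\lambda$ is given by the implicit function theorem, or $\mu$ is a transition point. At transition points, continuity is obtained from an upper limit and a spectral decomposition. Monotonicity is deduced last, from the sign of the derivative.

We know of no later proof of the whole statement, but a shorter one can be assembled from standard tools. Everett's comparison of Lagrangian minimizers [4] gives monotonicity. Strong convexity gives Lipschitz dependence on $\mu$, as in Usmanova et al. [11, Lemma 3.2]. Fiacco's sensitivity theorem [5] gives the derivatives, but it again rests on the implicit function theorem. Recently, Wang and Hu [12] studied smooth selections and generalized derivatives of the Karush-Kuhn-Tucker (KKT) map of the ball-constrained problem, with all the data varying.

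Our proof replaces these separate tools by one calculation. The optimality conditions are built from bilinear products, so their increments between two values of $\mu$ obey an exact product rule. The resulting identities give uniqueness, monotonicity and continuity directly. Divided by the increment of $\mu$, they become the derivative formulas. The only existence principles we use are the intermediate and extreme value theorems.

Several ingredients are borrowed. The reformulation and the bound on the root are Zhang's. Identities between two solutions of the Lagrange equations were used by Gander [6] for least squares with one quadratic constraint, and they are the closest precedent we know for Lemma 2.1. Inequality (2.7) is a form of the monotonicity of the KKT operator [9]. Identity (2.8) is a finite-difference form of the differentiated complementarity condition in [5]. What we add is the observation that these exact identities suffice for the whole regularity theorem. No cited result is used in the proofs.

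We also make one correction. Theorem 2.1 of [15] asserts that the zeros of the function $\psi(\mu,0)$ defined below are isolated. This function can vanish identically, so the assertion needs an exception, which Proposition 2.1 determines. Every other assertion of the two theorems is proved as it stands.

Section 2 contains the proof, Section 3 treats the non-convex extension, and Section 4 concludes. Outside Section 3, $B$ is positive definite.

## 2 Problem reformulation

We keep the notation of [15]. For $d\in\mathbf R^n$ let

$$\psi(d)=\tfrac12(\|d\|^2-\delta^2),\qquad \phi(d)=\tfrac12(\|A^Td+h\|^2-\theta^2),\qquad y(d)=A(A^Td+h).$$

For $\mu,\lambda\ge0$ let

$$H(\mu,\lambda)=B+\mu AA^T+\lambda I,\qquad d(\mu,\lambda)=-H(\mu,\lambda)^{-1}(g+\mu Ah),$$

and write $\psi(\mu,\lambda)=\psi(d(\mu,\lambda))$. Consider the problem

$$\text{minimize}\quad q(d)+\mu\phi(d)\quad\text{subject to}\quad\|d\|\le\delta. \tag{2.1}$$

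Its KKT system, which we call $\mathcal K(\mu)$, is

$$g+Bd+\mu y(d)+\lambda d=0, \tag{2.2}$$

$$\lambda\psi(d)=0,\qquad\psi(d)\le0\le\lambda. \tag{2.3}$$

Equation (2.2) says that $d=d(\mu,\lambda)$. Since (2.3) implies $\lambda\delta^2=\lambda\|d\|^2$, the inner product of (2.2) with $d$ gives

$$\lambda=-\delta^{-2}\,d^T\big(g+Bd+\mu y(d)\big). \tag{2.4}$$

Suppose that $(\lambda_i,d_i)$ solves $\mathcal K(\mu_i)$ for $i=1,2$. If $u$ is any of $\mu,\lambda,d,y,\phi,\psi,H$, with values $u_1$ and $u_2$ at the two solutions, we set

$$\Delta u=u_2-u_1,\qquad \bar u=\tfrac12(u_1+u_2).$$

A bar always denotes the mean of two values. In particular, $\bar H=B+\bar\mu AA^T+\bar\lambda I$ is positive definite.

**Lemma 2.1** *Any two such solutions satisfy*

$$\bar H\,\Delta d=-\bar y\,\Delta\mu-\bar d\,\Delta\lambda, \tag{2.5}$$

$$\Delta\phi=\bar y^T\Delta d,\qquad\Delta\psi=\bar d^T\Delta d, \tag{2.6}$$

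$$\Delta d^T\bar H\,\Delta d\le-\Delta\mu\,\Delta\phi, \tag{2.7}$$

$$\big(\bar\lambda\,\bar d^T\bar H^{-1}\bar d-\bar\psi\big)\,\Delta\lambda=-\bar\lambda\,\bar d^T\bar H^{-1}\bar y\;\Delta\mu. \tag{2.8}$$

**Proof:** Every bilinear product obeys the rule $\Delta(uv)=\bar u\,\Delta v+(\Delta u)\,\bar v$. Applied to (2.2), with $\Delta y=AA^T\Delta d$, the rule gives (2.5). Applied to the squared norms in $\phi$ and $\psi$, it gives (2.6).

The inner product of (2.5) with $\Delta d$ is therefore

$$\Delta d^T\bar H\,\Delta d=-\Delta\mu\,\Delta\phi-\Delta\lambda\,\Delta\psi .$$

By (2.3), $\Delta\lambda\,\Delta\psi=-\lambda_1\psi_2-\lambda_2\psi_1\ge0$, and (2.7) follows.

Finally, the rule applied to $\lambda\psi=0$ gives $\bar\lambda\,\bar d^T\Delta d+\bar\psi\,\Delta\lambda=0$. Substituting $\Delta d$ from (2.5) yields (2.8). □

The next lemma defines the path of solutions and shows that it is the one used in [15].

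**Lemma 2.2** *For each $\mu\ge0$, the system $\mathcal K(\mu)$ has exactly one solution $(\lambda(\mu),d(\mu))$. If $\psi(\mu,0)\le0$, then $\lambda(\mu)=0$. Otherwise $\lambda(\mu)$ is the unique positive root of $\psi(\mu,\cdot)$. The vector $d(\mu)$ is the unique solution of (2.1).*

**Proof:** If $\psi(\mu,0)\le0$, then $(0,d(\mu,0))$ solves $\mathcal K(\mu)$. Otherwise, since $d(\mu,\lambda)\to0$ as $\lambda\to\infty$, the continuous function $\psi(\mu,\cdot)$ has a positive root, and each such root gives a solution. For two solutions with $\Delta\mu=0$, (2.7) forces $\Delta d=0$, and then (2.4) forces $\Delta\lambda=0$.

Let $(\lambda,d)$ be the solution. The quadratic $L=q+\mu\phi+\lambda\psi$ has a positive definite Hessian, and its gradient vanishes at $d$ by (2.2). For $x\ne d$ with $\|x\|\le\delta$, (2.3) therefore gives

$$q(x)+\mu\phi(x)\ge L(x)>L(d)=q(d)+\mu\phi(d). \tag{2.9}$$

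Thus $d$ is the unique solution of (2.1). □

From here on, $\phi(\mu)$, $y(\mu)$ and $H(\mu)$ stand for $\phi(d(\mu))$, $y(d(\mu))$ and $H(\mu,\lambda(\mu))$. Derivatives at $\mu=0$ are one-sided.

**Theorem 2.1 (Zhang, with part 2 corrected)** *Let $B$ be positive definite.*

1. *The functions $\lambda(\mu)$, $d(\mu)$ and $\phi(\mu)$ are continuous on $[0,\infty)$.*

2. *They are differentiable at every $\mu$ with $\psi(\mu,0)\ne0$. Either $\psi(\cdot,0)$ has at most $2n$ zeros in $[0,\infty)$, or it vanishes identically. In the latter case the three functions are differentiable everywhere.*

3. *Where $\psi(\mu,0)\neq0$, and with $d$, $y$, $H$ evaluated at $\mu$,*

$$\lambda'=\begin{cases}0,&\psi(\mu,0)<0,\\ -\,d^TH^{-1}y\,/\,d^TH^{-1}d,&\psi(\mu,0)>0,\end{cases} \tag{2.10}$$

$$d'=-H^{-1}y-\lambda'H^{-1}d,\qquad \phi'=-y^TH^{-1}y-\lambda'\,y^TH^{-1}d. \tag{2.11}$$

4. *The function $\phi(\mu)$ is non-increasing on $[0,\infty)$.*

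**Proof:** The left side of (2.7) is non-negative, so $\Delta\mu\,\Delta\phi\le0$. This is part 4.

Let $\beta>0$ be the least eigenvalue of $B$, and let $Y$ be the maximum of $\|y(x)\|$ over $\|x\|\le\delta$. By (2.7) and (2.6),

$$\beta\|\Delta d\|^2\le-\Delta\mu\;\bar y^T\Delta d\le Y\,|\Delta\mu|\,\|\Delta d\|.$$

Hence $d(\mu)$ is Lipschitz continuous. It follows that $\phi(\mu)$ is continuous, and so is $\lambda(\mu)$ by (2.4). This is part 1.

Now fix $\mu_1=\mu$ with $\psi(\mu,0)\ne0$, and let $\mu_2\to\mu$. By part 1, every barred quantity tends to its value at $\mu$. The coefficient of $\Delta\lambda$ in (2.8) thus tends to

$$\kappa=\lambda\,d^TH^{-1}d-\psi(d).$$

By Lemma 2.2, either $\lambda=0$ and $\psi(d)=\psi(\mu,0)<0$, or $\lambda>0$ and $\|d\|=\delta$. In both cases $\kappa>0$. Dividing (2.8) by $\Delta\mu$, we find that

$$\Delta\lambda/\Delta\mu\to-\lambda\,d^TH^{-1}y/\kappa,$$

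which is (2.10). Dividing (2.5) and (2.6) by $\Delta\mu$ then shows that $d'$ and $\phi'$ exist and satisfy (2.11). This proves part 3 and the first sentence of part 2.

Finally, let $p(\mu)=\det(B+\mu AA^T)$, which is positive for $\mu\ge0$. By Cramer's rule, $p(\mu)^2\psi(\mu,0)$ is a polynomial of degree at most $2n$. It has at most $2n$ zeros unless it vanishes identically. In that event $\lambda(\mu)\equiv0$, and $d(\mu)=d(\mu,0)$ and $\phi(\mu)$ are rational functions with no pole in $[0,\infty)$. □

**Theorem 2.2 (Zhang)** *Let $B$ be positive definite and let (1.3) hold. If $\phi(0)\le0$, then $d(0)$ is the unique solution of the CDT problem. If $\phi(0)>0$, then $\phi$ has a zero in $(0,\infty)$, and for every zero $\mu^*$ the vector $d(\mu^*)$ is the unique solution of the CDT problem.*

**Proof:** Suppose that $\phi(\mu)\le0$ and $\mu\phi(\mu)=0$. Then $d(\mu)$ is feasible, and by (2.9) every other feasible $x$ satisfies

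$$q(x)\ge q(x)+\mu\phi(x)>q(d(\mu)).$$

This proves both statements about solutions.

It remains to find a zero when $\phi(0)>0$. By (1.3) there is a point $z$ in the ball with $\phi(z)<0$. Let $q_{\min}$ be the minimum of $q$ on the ball. If $\phi(\mu)\ge0$, then $d(\mu)\ne z$, and (2.9) gives $q_{\min}<q(z)+\mu\phi(z)$. In other words,

$$\phi(\mu)\ge0\quad\Longrightarrow\quad\mu<\mu_{\max}\equiv\frac{q(z)-q_{\min}}{|\phi(z)|}. \tag{2.12}$$

So $\mu_{\max}>0$ and $\phi(\mu_{\max})<0$. By continuity, $\phi$ vanishes somewhere in $(0,\mu_{\max})$. □

This completes the proof of the reformulation. We now describe the exception in part 2 of Theorem 2.1. It does not appear in [15], where $\psi(\mu,0)$ is taken to be non-constant.

**Proposition 2.1** *Let $B$ be positive definite, let (1.3) hold, and set $d_0=-B^{-1}g$. Then $\psi(\cdot,0)$ vanishes identically if and only if $\|d_0\|=\delta$ and $y(d_0)=0$. In that case $\lambda(\mu)\equiv0$, $d(\mu)\equiv d_0$, and $\phi(\mu)$ is a negative constant.*

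**Proof:** By (2.2), $d(\mu,0)\equiv d_0$ if and only if $y(d_0)=0$. For the equivalence it therefore suffices to show that $\psi(\cdot,0)\equiv0$ makes $d(\cdot,0)$ constant.

If $\psi(\cdot,0)\equiv 0$, then $\|d(\mu,0)\|^2=\delta^2$ is an identity between rational functions. Each component of $d(\cdot,0)$ is then bounded on the real line and has no real pole. Its poles lie among the roots of $p$. These roots are all real, because $p(\mu)=\det B\cdot\prod_i(1+\mu\sigma_i)$, where the $\sigma_i$ are the eigenvalues of the symmetric matrix $B^{-1/2}AA^TB^{-1/2}$. Each component is thus a bounded polynomial, hence a constant.

In this case Lemma 2.2 gives $\lambda(\mu)\equiv0$ and $d(\mu)\equiv d_0$. The gradient $y$ of the convex function $\phi$ vanishes at $d_0$, so $\phi(d_0)$ is the minimum of $\phi$ on $\mathbf R^n$. This minimum is negative by (1.3). □

The exception does occur. Take $n=2$, $m=1$, $B=I$, $A=(1,0)^T$, $g=-A$, $h=-1$, $\delta=1$ and $\theta=1/2$. All the hypotheses of [15] hold, and $d(\mu,0)=(1,0)^T$ lies on the sphere for every $\mu\ge 0$.

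The exception does not affect Zhang's algorithm. An equation has to be solved only when $\phi(0)>0$, and Proposition 2.1 shows that $\psi(\cdot,0)$ then has at most $2n$ zeros.

## 3 Extension to non-convex quadratics

In the proofs of Theorems 2.1 and 2.2, the positive definiteness of $B$ served only to make $B+\mu AA^T$ positive definite for the values of $\mu$ involved. This observation gives Zhang's extension.

**Theorem 3.1** *Let (1.3) hold. Suppose that $B$ is positive definite on the null space of $A^T$, and that $B+\hat\mu AA^T$ is positive semi-definite for some $\hat\mu\ge0$. Then Lemma 2.2 and Theorem 2.1 hold with $J=(\hat\mu,\infty)$ in place of $[0,\infty)$. For every zero $\mu^*\in J$ of $\phi$, the vector $d(\mu^*)$ is the unique solution of the CDT problem. Such a zero exists under either of the following conditions:*

1. *$\phi(\mu_0)>0$ for some $\mu_0\in J$.*
2. *The CDT problem has a KKT point whose multiplier for the constraint $\phi(d)\le0$ exceeds $\hat\mu$.*

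**Proof:** For $\mu\in J$, the matrix

$$B+\mu AA^T=(B+\hat\mu AA^T)+(\mu-\hat\mu)AA^T$$

is a sum of two positive semi-definite matrices. If both quadratic forms vanish at $v$, then $A^Tv=0$ and $v^TBv=0$, so $v=0$. The sum is therefore positive definite, and the proofs of Lemmas 2.1 and 2.2 apply on $J$ unchanged. The proof of Theorem 2.1 applies on each interval $[a,\infty)\subset J$, with $\beta$ the least eigenvalue of $B+aAA^T$. Its polynomial argument applies on all of $J$.

The statement about solutions and the implication (2.12) used only (2.9) and (1.3), so they also remain valid. Under condition 1, (2.12) gives $\mu_0<\mu_{\max}$ and $\phi(\mu_{\max})<0$, so $\phi$ has a zero between these two points.

Under condition 2, let $d^*$ be the KKT point and let $\lambda^*,\mu^*$ be its multipliers. The pair $(\lambda^*,d^*)$ solves $\mathcal K(\mu^*)$, so $d^*=d(\mu^*)$. Since $\mu^*>0$, complementarity gives $\phi(\mu^*)=0$. □

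Theorem 3.1 of [15] assumes condition 2 together with $\phi(\hat\mu)>0$, so it is contained in the statement above. We have avoided the value $\phi(\hat\mu)$ because (2.1) may have several solutions at $\mu=\hat\mu$. If that value is read as a limit from the right, its positivity implies condition 1.

## 4 Concluding remarks

The saving in this proof comes from comparing two points of the path before taking any limit. Monotonicity and continuity then require no derivatives, and the points where the ball constraint becomes active require no separate argument. Once continuity is known, differentiability amounts to dividing the scalar identity (2.8) by a coefficient with a positive limit.

The function $\phi$ and its derivative are the same as in [15], so the algorithms and numerical tests given there are unaffected. Like Zhang's, our argument depends on the positive definiteness of $B+\mu AA^T$. It says nothing about instances in which the Hessian of the Lagrangian is indefinite at the solution.
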